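\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Dynamic zCDP Is Polynomially Stronger than Composition of Gaussian and Pure Private Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private distributed algorithms such as P-ADMM are assembled from Gaussian or pure differentially private releases, whose budgets can be added up under zero-concentrated differential privacy (zCDP). We prove that this design rule cannot achieve everything that zCDP permits. There is a task with $K$ iterations that a dynamic zCDP algorithm solves with total budget $1$, while every adaptive composition of Gaussian and pure mechanisms needs total budget $\Omega(K^{1/4}/\log K)$. The bound holds for arbitrary queries, dimensions, variance schedules and running times. The gap is already present in one release: some $\rho$-zCDP mechanisms with $b$ output bits cost $\Omega(\rho^{3/4}/\log(1/\rho))=\rho\, b^{1-o(1)}$ to reproduce by composition. Conversely, Gaussian noise alone reproduces every $\rho$-zCDP mechanism on $n$ records, for $\rho\le1$ and to any fixed accuracy in total variation, at cost $\min\{\mathcal{O}(\rho b),\rho^{2/3}\,\mathrm{polylog}\,n\}$. The separation is therefore nearly tight in the output length, and at unit total budget the largest gap lies between $K^{1/4}$ and $K^{1/3}$ up to logarithmic factors.
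\end{abstract}

\section{Introduction}
When hospitals train a model together, they exchange messages over many iterations, and every message may disclose something about their patients. The usual protection follows one rule. Each release is made by a basic private mechanism, and a composition theorem adds up the losses. For the alternating direction method of multipliers (ADMM), Zhang and Zhu \cite{zz} and Zhang et al. \cite{zkl} used releases with pure differential privacy. In \cite{ding}, Ding et al. proposed P-ADMM, which uses Gaussian noise of decaying variance. They analyzed it under \emph{dynamic zCDP}, an iteration-by-iteration form of zero-concentrated differential privacy \cite{dr,bs}. That work contributes both a privacy definition and a method for meeting it. The definition, however, does not mention noise or sensitivity. Can the method, with the best possible update rule and variance schedule, do everything the definition allows?

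There is reason to expect that it can. Concentrated privacy was designed to describe Gaussian noise and compositions of pure mechanisms \cite{dr,bs}, and adaptive Gaussian queries are surprisingly strong. In \cite{steinke}, Steinke asked whether they can match the exponential mechanism for selection. In \cite{lm}, Leeman and Manurangsi showed that they nearly can. The negative results that we know of concern other models. In \cite{asi}, Asi et al. gave lower bounds for selection when the noisy queries must be sums over users. In \cite{jmnr}, Joseph et al. showed that adding worst-case budgets over rounds can overstate the loss of an interactive protocol among many users. We know of no earlier result that prevents a composition of unrestricted queries from reproducing every zCDP release with constant overhead.

In this paper, we show that the overhead is polynomial. The main contributions are the following.
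\begin{itemize}
\item We construct a task with $K$ iterations that is solvable under dynamic zCDP with total budget $1$, but needs total budget $\Omega(K^{1/4}/\log K)$ from any composition of Gaussian and pure mechanisms (Theorems~\ref{th:alg} and~\ref{th:lb}). Privacy is the ordinary record-level notion. Within an iteration, the composition may even be accounted separately for each pair of neighboring datasets.
\item We identify an obstruction that compositions obey and general zCDP mechanisms do not (Lemma~\ref{le:cube}). Among arbitrarily many hidden bits, a composition of small cost cannot make any one predictable, even a bit of its own choosing.
\item We prove a converse for all zCDP mechanisms (Theorem~\ref{th:ub}). Together with the lower bound, it shows that the worst overhead for $b$ output bits is $b^{1-o(1)}$.
\end{itemize}

Section~\ref{s:pre} fixes the model. Section~\ref{s:alg} presents the task and a dynamic zCDP algorithm for it. Section~\ref{s:lb} proves the lower bound, Section~\ref{s:ub} proves the converse, and Section~\ref{s:con} concludes. Two auxiliary lemmas are proved in the Appendix.

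\section{Problem Setting and Preliminaries}\label{s:pre}
\subsection{Problem Setting}
Each of $N$ agents holds a dataset in $\mathcal{X}^n$, where $\mathcal{X}$ is a finite set of possible records. None of our bounds depends on $|\mathcal{X}|$. The \emph{distance} between two datasets is the number of positions in which they differ, and datasets at distance one are \emph{neighbors}. In each of $K$ iterations, an agent draws a message from a distribution that depends on its dataset and on the preceding history. The adversary sees the whole history.

\subsection{Preliminaries}
\subsubsection{Concentrated Differential Privacy}
Let $\mathrm{D}_\alpha$ denote R\'enyi divergence. We call distributions $P$ and $P'$ \emph{$\mu$-close} if $\mathrm{D}_\alpha(P\|P')$ and $\mathrm{D}_\alpha(P'\|P)$ are at most $\alpha\mu$ for all $\alpha>1$. With $U=\ln(dP/dP')$, this says that
\begin{equation}\label{eq:mgf}
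\E_{P'}[e^{\lambda U}]\le e^{\lambda(\lambda-1)\mu}\quad\text{for all }\lambda\notin(0,1).
\end{equation}
Both Kullback--Leibler divergences are then at most $\mu$. By Markov's inequality, under either distribution,
\begin{equation}\label{eq:tail}
\Pr[\,|U|>\mu+2\sqrt{\mu x}\,]\le 2e^{-x}\quad\text{for all }x>0.
\end{equation}

\begin{definition}[\bf zCDP \cite{bs} and Dynamic zCDP \cite{ding}]
A mechanism is $\rho$-zCDP if its output distributions on any two neighbors are $\rho$-close. An agent satisfies dynamic $\rho^k$-zCDP if, for every $k$ and every history, its $k$-th message is $\rho^k$-zCDP. Its total budget is $\sum_k\rho^k$.
\end{definition}

Here $k$ is an index. We condition on the history, as the composition argument of \cite{ding} requires.

\begin{lemma}[\cite{bs}]\label{le:bs}
(i) The distributions $\mathcal{N}(u,\sigma^2I)$ and $\mathcal{N}(u',\sigma^2I)$ are $\|u-u'\|_2^2/(2\sigma^2)$-close. (ii) If $|\ln(dP/dP')|\le\epsilon$, then $\mathrm{D}_\alpha(P\|P')\le\min\{\epsilon,\alpha\epsilon^2/2\}$. (iii) The outputs of a $\rho$-zCDP mechanism on datasets at distance $r$ are $\rho r^2$-close.
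\end{lemma}

\subsubsection{Composition}
We now formalize the design rule, as generously as our lower bound allows.

\begin{definition}[\bf Compositional Procedure]\label{de:proc}
A procedure has finitely many steps. Step $l$ is chosen as an arbitrary function of the earlier outputs, and has one of two types.
\begin{itemize}
\item A \emph{Gaussian step} outputs $f(D)+\mathcal{N}(0,\sigma^2I)$ for a vector-valued function $f$. We set $d_l(D,D')=\|f(D)-f(D')\|_2/\sigma$.
\item A \emph{pure step} outputs a sample from a positive density $p_D$. We set $d_l(D,D')=\sup_y|\ln(p_D(y)/p_{D'}(y))|$.
\end{itemize}
The \emph{cost} of the procedure is the supremum of $\frac12\sum_l d_l(D,D')^2$ over all histories and all neighbors $D,D'$. Its \emph{result} is its last output.
\end{definition}

Coin tosses and post-processing are pure steps with $d_l=0$. The Laplace and exponential mechanisms, the pure sparse vector technique and every other pure private algorithm are single pure steps. Since the supremum over neighbors is taken after the sum, the definition also covers parallel composition and individual accounting in the style of \cite{fz}.

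We call a procedure \emph{Gaussian} if all its data-dependent steps are Gaussian, with global sensitivities $\Delta_l$ and variances $\sigma_l^2$ fixed in advance. In our upper bounds we charge such a procedure the full amount $\sum_l\Delta_l^2/(2\sigma_l^2)$, as in \cite{ding,steinke,lm}.

An agent is \emph{compositional with costs $\gamma^1,\dots,\gamma^K$} if its $k$-th message is the result of a procedure of cost at most $\gamma^k$. That procedure may depend on all incoming messages and on all outputs of the agent's earlier procedures. P-ADMM has one Gaussian step in each iteration.

\begin{lemma}\label{le:comp}
Consider a procedure of cost $\gamma$ and datasets $D,D'$ at distance $r$. Given any history, the distributions of the remaining outputs under $D$ and $D'$ are $\gamma r^2$-close.
\end{lemma}
\begin{proof}
Each $d_l$ satisfies the triangle inequality, so Minkowski's inequality gives $\frac12\sum_ld_l(D,D')^2\le\gamma r^2$ on every history. Let $U_l$ be the log-likelihood ratio of step $l$. By Lemma~\ref{le:bs}, the partial products of $\exp(\lambda U_l-\lambda(\lambda-1)d_l^2/2)$ form a supermartingale under $D'$ when $\lambda\notin(0,1)$. This gives (\ref{eq:mgf}).
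\end{proof}

\subsection{The Completeness Question}
By Lemma~\ref{le:comp}, a procedure of cost $\gamma$ is $\gamma$-zCDP. We study the reverse direction. A procedure \emph{$\delta$-simulates} a mechanism if, on every dataset, its result is within total variation distance $\delta$ of the mechanism's output. How much must it cost to simulate a $\rho$-zCDP mechanism, or merely to solve the same task?

\section{A Dynamic zCDP Algorithm for Panel Majority}\label{s:alg}
Fix an odd integer $m\ge3$ and an integer $A\ge1$, and put
\[
t=400m,\qquad R=256\lceil\sqrt t\,\rceil,\qquad s=Rt,\qquad n=ms.
\]
The dataset of agent 1 consists of $m$ \emph{blocks} of $s$ records. A \emph{panel} is a $t$-element subset of $[s]=\{1,\dots,s\}$, and $\T$ is the set of all panels. A \emph{topic} is an element of $[A]$. A record is a table $[A]\times\T\to\{\pm1\}$.

In a \emph{random instance}, we draw independent uniform signs $z^j_{c,T}$ for all blocks $j$, topics $c$ and panels $T$. Record $i$ of block $j$ has entry $z^j_{c,T}$ at $(c,T)$ if $i\in T$, and entry $+1$ otherwise. Thus each sign is shared by the $t$ members of its panel.

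In iteration $k$, agent 2, who holds no data, sends a fresh uniform topic $c$. Agent 1 replies with a panel $T$ \emph{of its own choice} and a sign. The reply is \emph{correct} if the sign is the majority of $z^1_{c,T},\dots,z^m_{c,T}$. Correctness is measured on a random instance. Privacy is required on all datasets, including those in which members of a panel disagree.

To handle disagreement, fix $c$ and consider a block $x=(x_1,\dots,x_s)$. Let $e(x)$ be the least size of a set $E\subseteq[s]$ such that, for every panel $T$, the entries $x_i(c,T)$ with $i\in T\setminus E$ are all equal. Define
\[
q_{c,T}(x)=\Big(1-\frac{256\,e(x)}{s}\Big)_+\mathrm{clip}_{[-1,1]}\Big(\frac2t\sum_{i\in T}x_i(c,T)\Big).
\]
The use of a distance such as $e(x)$ to control sensitivity goes back to Dwork and Lei \cite{dl}.

\begin{algorithm}
\caption{Random Panel Release}\label{alg:rp}
\begin{algorithmic}[1]
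\STATE \textbf{Input:} blocks $x^1,\dots,x^m$.
\FOR{$k=1,\dots,K$}
\STATE Receive a topic $c$ and draw $T$ uniformly from $\T$.
\STATE Draw Laplace noise $\xi$ of scale $\sigma=\sqrt m/5$.
\STATE Send $T$ and the sign of $\xi+\sum_{j=1}^m q_{c,T}(x^j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $q_{c,T}$ has sensitivity of order $1/t$. For any fixed pair of neighbors, however, almost all panels do much better.

\begin{lemma}\label{le:sens}
Let blocks $x,x'$ differ in one record. Then $|q_{c,T}(x)-q_{c,T}(x')|$ is at most $5/t$ for every panel, and at most $t^{-3/2}$ for all but a $2^{-t}$ fraction of the panels.
\end{lemma}
\begin{proof}
Since $|e(x)-e(x')|\le1$, the first factor of $q_{c,T}$ changes by at most $256/s\le t^{-3/2}$. The second changes by at most $4/t$. Both lie in $[-1,1]$, which gives the first claim.

If $e(x),e(x')\ge s/256$, both values are zero. Otherwise, since $s/256$ is an integer, some set $E$ of size at most $s/256$ contains the changed position and leaves only agreeing records outside it. If $|T\cap E|<t/4$, the second factor equals the common entry of $T\setminus E$ for both blocks, so only the first factor changes. A uniform panel has $|T\cap E|\ge t/4$ with probability at most $\binom{t}{t/4}256^{-t/4}\le2^{-t}$.
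\end{proof}

\begin{theorem}\label{th:alg}
Algorithm~\ref{alg:rp} satisfies dynamic $m^{-4}$-zCDP. On a random instance, each reply is correct with probability at least $0.9$.
\end{theorem}
\begin{proof}
Fix a topic and two neighbors. Put $\epsilon_0=t^{-3/2}/\sigma$ and $\epsilon_1=5/(t\sigma)$, so that $\epsilon_1^2=25t\epsilon_0^2$. Given $T$, the privacy loss is at most $\epsilon_1$ in absolute value. It is at most $\epsilon_0$ unless $T$ is one of the exceptional panels of Lemma~\ref{le:sens}.

If $(\alpha-1)\epsilon_1\ge t/2$, then $\mathrm{D}_\alpha\le\epsilon_1\le2\alpha\epsilon_1^2/t=50\alpha\epsilon_0^2$. Otherwise put $y=\alpha(\alpha-1)/2$. For an exceptional panel, the conditional value of $(\alpha-1)\mathrm{D}_\alpha$ is at most $\min\{y\epsilon_1^2,t/2\}$ by Lemma~\ref{le:bs}. Averaging over $T$ and using $e^u\le1+ue^u$, we obtain
\[
e^{(\alpha-1)\mathrm{D}_\alpha}\le e^{y\epsilon_0^2}+2^{-t}e^{t/2}\,25t\,y\epsilon_0^2\le e^{2y\epsilon_0^2},
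\]
because $t\ge400$. In both cases $\mathrm{D}_\alpha/\alpha\le50\epsilon_0^2=1250/(mt^3)\le m^{-4}$.

On a random instance, $q_{c,T}(x^j)=z^j_{c,T}$. The sum of these $m$ signs is odd and takes each value with probability at most $1/\sqrt m$. Hence the error probability is at most
\[
\sum_{u\text{ odd}}\frac{e^{-|u|/\sigma}}{2\sqrt m}=\frac1{2\sqrt m\sinh(1/\sigma)}\le\frac{\sigma}{2\sqrt m}=0.1.\qedhere
\]
\end{proof}

\section{Lower Bound Analysis}\label{s:lb}
In this section, we show that no composition comes close to Theorem~\ref{th:alg}. The difficulty is that the agent may choose its panel after seeing the noise. A union bound over the panels cannot give a separation, since it would apply to Algorithm~\ref{alg:rp} too. We need a bound that does not depend on the number of panels.

\subsection{Single Block Case}
Flipping one sign changes $t=s/R$ records, while flipping all signs of a block changes only $s$. The next lemma uses nothing else. Its proof attaches a potential to each sign and shows three things: few potentials can be large at once, a composition cannot make a potential jump, and a potential that has just become large is very unlikely to grow much further. The stopping-time scheme follows the good-$\lambda$ method of Burkholder and Gundy \cite{bg}.

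Two vectors in $\{\pm1\}^{\T}$ are \emph{adjacent} if they differ in one coordinate.

\begin{lemma}\label{le:cube}
Let $\T$ be any finite set and $R\ge12$. Let $D_z$, $z\in\{\pm1\}^{\T}$, be datasets at pairwise distance at most $s$, and at distance at most $s/R$ for adjacent indices. Run a procedure of cost $\gamma\le1/(200s^2\ln R)$ on $D_z$ for uniform $z$, and let $Y$ consist of all its outputs. Then
\[
\E\max_{T\in\T}\big|\E[z_T\mid Y]\big|\le 460/R .
\]
\end{lemma}
\begin{proof}
Put $p=2\ln R>4$ and $\mu=\gamma s^2$, so that $p\mu\le0.01$. Fix a reference vector $z^\circ$, and write $\E_\circ$ and $\Pr_\circ$ for the run on $D_{z^\circ}$. Let $L(z)$ be the likelihood ratio of the current history under $D_z$ and $D_{z^\circ}$. Write $\av{\cdot}$ for the average over $z$, and $\|L\|=\av{L^2}^{1/2}$. By Bayes' rule, the quantity to be bounded equals $\E_\circ\max_T|\av{z_TL_{\rm end}}|$.

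We reveal each Gaussian step gradually, as a Brownian motion on $[0,1]$ with drift $f(D)/\sigma$. The endpoint is a sufficient statistic, so $L_{\rm end}$ is unchanged. The unrevealed part of such a step is again a Gaussian step, so Lemma~\ref{le:comp} applies at every stopping time. Under $\Pr_\circ$, the process $L$ is now a martingale that is continuous except at pure steps. A pure step multiplies it by a function $h$ with
\begin{equation}\label{eq:jump}
|\ln h(z)|\le0.1,\qquad|\ln h(z)-\ln h(z')|\le0.1/R
\end{equation}
for adjacent $z,z'$, because $\sqrt{2\mu}\le0.1$.

\emph{Step 1: truncation.} Let $\zeta$ be the first time that $\|L\|\ge2$, or the end of the run if there is no such time. By (\ref{eq:jump}), $\|L_\zeta\|\le3$. By Jensen's inequality and Lemma~\ref{le:comp}, $\E_\circ\|L_\zeta\|^p\le\av{\E_\circ L_{\rm end}^p}\le e^{p^2\mu}$. Hence
\[
\textstyle\Pr_\circ[\|L_\zeta\|\ge2]\le(e^{0.01}/2)^p\le1/R .
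\]
On this event we use $|\av{z_TL_{\rm end}}|\le\av{L_{\rm end}}$, whose conditional mean at time $\zeta$ is $\av{L_\zeta}\le3$. Off this event $L_{\rm end}=L_\zeta$. Therefore
\begin{equation}\label{eq:trunc}
\E_\circ\max_T|\av{z_TL_{\rm end}}|\le\frac3R+\E_\circ\max_T|\av{z_TL_\zeta}| .
\end{equation}

\emph{Step 2: few potentials are large.} Let $\Phi$ be the set of functions $\phi:\{\pm1\}^{\T}\to[-1,1]$ that change by at most $1/R$ between adjacent vectors. Define the potential
\[
V_T(L)=\max_{\phi\in\Phi}\av{z_T\phi L}.
\]
Then $V_T(L)\ge|\av{z_TL}|$, and initially $V_T(1)\le1/(2R)$. We claim that
\begin{equation}\label{eq:list}
\|L\|\le3\ \Longrightarrow\ \big|\{T:V_T(L)\ge5/R\}\big|\le R^2.
\end{equation}
Suppose that this set has $\nu$ elements. For each of them, take a maximizer $\phi_T$ and let $\psi_T$ be its average over the coordinate $z_T$. Then $\psi_T\in\Phi$ and $|\psi_T-\phi_T|\le1/(2R)$, so $\av{z_T\psi_TL}\ge3.5/R$.

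Let $\partial_T$ denote half the difference between the values at $z_T=1$ and $z_T=-1$. Since $\psi_T$ does not depend on $z_T$, for $T\ne T'$ we have
\[
\av{z_T\psi_T\,z_{T'}\psi_{T'}}=\av{\partial_{T'}\psi_T\;\partial_T\psi_{T'}}\le\frac1{4R^2}.
\]
The Cauchy--Schwarz inequality now gives
\[
\Big(\frac{3.5\nu}R\Big)^2\le9\Big\|\sum_Tz_T\psi_T\Big\|^2\le9\nu+\frac{9\nu^2}{4R^2}.
\]
Thus $\nu\le0.9R^2$, which proves (\ref{eq:list}).

\emph{Step 3: potentials do not jump.} Let $G_T$ be the event that $V_T(L)\ge10/R$ at some time up to and including $\zeta$. On $G_T$, let $\tau$ be the first such time. By (\ref{eq:jump}), $\phi h/2\in\Phi$ for every $\phi\in\Phi$, so a pure step at most doubles $V_T$. Elsewhere $V_T$ moves continuously. Hence, on $G_T$,
\begin{equation}\label{eq:cross}
10/R\le V_T(L_\tau)\le20/R .
\end{equation}

\emph{Step 4: growth after the crossing.} Condition on a history up to $\tau$ on which $G_T$ occurs, and let $\|\cdot\|_p$ be the $L^p$ norm under the conditional law $\Pr_\circ$. Put $F(z)=L_\zeta(z)/L_\tau(z)$. We claim that, for adjacent $z,z'$,
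\begin{equation}\label{eq:future}
\|F(z)\|_p\le1.1,\qquad\|F(z)-F(z')\|_p\le1.3/R .
\end{equation}
Conditional expectation contracts $L^p$, so it suffices to prove this with $L_{\rm end}$ in place of $L_\zeta$. Lemma~\ref{le:comp} then gives $\|F(z)\|_p\le e^{p\mu}$. Put $U=\ln(F(z)/F(z'))$, and let $\E'$ refer to the continuation on $D_{z'}$. Since $|e^U-1|\le e^{R|U|}/R$,
\begin{align*}
\E_\circ|F(z)-F(z')|^p&=\E'\big[F(z')^{p-1}|e^U-1|^p\big]\\
&\le R^{-p}\big(\E_\circ F(z')^{2p-1}\;\E'e^{2pR|U|}\big)^{1/2}\\
&\le R^{-p}\big(e^{4p^2\mu}\cdot2e^{6p^2\mu}\big)^{1/2}.
\end{align*}
The last line uses (\ref{eq:mgf}) with $\lambda=2p-1$ for a $\mu$-close pair, and with $\lambda=\pm2pR$ for a $\mu/R^2$-close pair. Taking $p$-th roots proves (\ref{eq:future}).

Let $\phi\in\Phi$ be determined by the history up to $\tau$, and let $X$ be any random variable with $\|X\|_{p/(p-1)}\le1$. By (\ref{eq:future}) and H\"older's inequality, the function $z\mapsto\frac13\phi(z)\E_\circ[XF(z)]$ belongs to $\Phi$. Therefore $\E_\circ[X\av{z_T\phi L_\zeta}]\le3V_T(L_\tau)$. Taking the supremum over $X$ and using (\ref{eq:cross}), we obtain
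\begin{equation}\label{eq:dom}
\big\|\av{z_T\phi L_\zeta}\big\|_p\le60/R .
\end{equation}

\emph{Step 5: conclusion.} First apply (\ref{eq:dom}) to a maximizer $\phi$ of $V_T(L_\tau)$. The variable $\av{z_T\phi L_\zeta}$ has conditional mean at least $10/R$ and conditional $L^2$ norm at most $60/R$. By the Cauchy--Schwarz inequality, it is at least $5/R$ with conditional probability at least $(5/60)^2$. Removing the conditioning and using (\ref{eq:list}) gives
\[
\textstyle\sum_T\Pr_\circ[G_T]\le144\sum_T\Pr_\circ[V_T(L_\zeta)\ge5/R]\le144R^2\le R^4 .
\]
Next apply (\ref{eq:dom}) to $\phi=1$. Off $G_T$ we have $|\av{z_TL_\zeta}|<10/R$. Hence
\begin{align*}
\E_\circ\max_T|\av{z_TL_\zeta}|&\le\frac{10}R+\Big(\sum_T\E_\circ\big[1_{G_T}|\av{z_TL_\zeta}|^p\big]\Big)^{1/p}\\
&\le\frac{10+60R^{4/p}}R=\frac{10+60e^2}R .
\end{align*}
Together with (\ref{eq:trunc}), this proves the lemma.
\end{proof}

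\begin{remark}
Step 3 is where a general zCDP mechanism escapes. It may leave a potential almost untouched with overwhelming probability, and otherwise raise it at once far above $1/R$.
\end{remark}

\subsection{General Case}
To pass to the full task, we split the majority into contributions of single blocks, in the spirit of fingerprinting arguments \cite{buv}. We also show that earlier iterations do not help with a fresh topic. These two steps use Lemmas~\ref{le:maj} and~\ref{le:reset} in the Appendix.

\begin{theorem}\label{th:lb}
Let $A$ be sufficiently large in terms of $m$ and $K$; if $K=1$, then $A=1$ suffices. Let agent 1 be compositional with $\sum_k\gamma^k\le K$. If its $k$-th reply is correct with probability at least $0.6$ on a random instance, then
\[
\gamma^k>\frac1{200s^2\ln R}=\Omega\Big(\frac1{m^3\log m}\Big).
\]
In particular, for $K=m^4$, Algorithm~\ref{alg:rp} has total budget $1$, whereas every compositional agent whose replies are each correct with probability at least $0.6$ has total cost $\Omega(K^{1/4}/\log K)$.
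\end{theorem}
\begin{proof}
Suppose that $\gamma^k\le1/(200s^2\ln R)$. Let $c$ be the $k$-th topic and $(\hat T,\hat o)$ the reply. By Lemma~\ref{le:maj},
\begin{equation}\label{eq:split}
2\Pr[\text{correct}]-1=\sum_{j=1}^m\E\big[\hat o\,w_j\,z^j_{c,\hat T}\big],
\end{equation}
where $0\le w_j\le2/\sqrt m$, and $w_j$ is determined by $c$, $\hat T$ and the blocks other than $j$.

Fix $j$. Let $Z_T=(z^j_{c',T})_{c'\in[A]}$ be the column of panel $T$, and let $Z=(Z_T)_{T\in\T}$. Let $H$ consist of the other blocks and all topics and outputs before iteration $k$. The earlier iterations form one procedure of cost at most $K$, and any two values of $Z$ give datasets at distance at most $s$. By Lemma~\ref{le:comp} and convexity of divergence, the mutual information satisfies $I(Z;H)\le Ks^2$.

Apply Lemma~\ref{le:reset} with $\eta=1/(400\sqrt m)$, and run iteration $k$ on the modified distribution of $(H,c,Z)$. This changes the $j$-th term of (\ref{eq:split}) by at most $4\eta/\sqrt m$. Now condition on $H$, $c$ and the pairs $(Z_T^+,Z_T^-)$ provided by that lemma. The dataset is then $D_z$ for a uniform $z\in\{\pm1\}^{\T}$, where block $j$ has columns $Z_T^{z_T}$, and $z^j_{c,T}=z_T$. If $K=A=1$, this holds without any modification.

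Column $T$ is stored only in the $t=s/R$ records of its panel, so Lemma~\ref{le:cube} applies. Under our conditioning, $\hat o$, $\hat T$ and $w_j$ are functions of the procedure's outputs. The $j$-th term of (\ref{eq:split}) is thus at most $(2/\sqrt m)(460/R+2\eta)$. Since $R\ge5120\sqrt m$, the sum is at most $0.19$. The reply is then correct with probability below $0.6$, a contradiction.

The last claim follows by summing over $k$. It is immediate if the total cost exceeds $K$.
\end{proof}

\begin{corollary}\label{co:one}
For $\rho=m^{-4}$, there is a $\rho$-zCDP mechanism on $n=\Theta(m^{5/2})$ records with $b=\Theta(m\log m)$ output bits such that every procedure that $0.3$-simulates it has cost
\[
\Omega\big(\rho^{3/4}/\log(1/\rho)\big)=\Omega\big(\rho\,b/\log^2b\big).
\]
\end{corollary}
\begin{proof}
Take Algorithm~\ref{alg:rp} with $K=A=1$. It has $2\binom st$ outputs, and any $0.3$-simulation of it is correct with probability at least $0.6$.
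\end{proof}

\begin{remark}
Viewed as a procedure, one iteration of Algorithm~\ref{alg:rp} costs at most $\epsilon_1^2/2=\mathcal{O}(m^{-3})$. Theorem~\ref{th:lb} is thus tight for this task up to a factor $\log m$. The budget in Theorem~\ref{th:alg} is smaller because zCDP averages over the panel for each pair of neighbors. No other choice of Gaussian or pure steps recovers that saving.
\end{remark}

\section{Simulation by Gaussian Noise}\label{s:ub}
We now bound how large the gap can be.

\begin{theorem}\label{th:ub}
Let $\rho\le1$ and $\delta\in(0,1/2)$. Every $\rho$-zCDP mechanism on $n$ records is $\delta$-simulated by a Gaussian procedure of cost
\[
\mathcal{O}\big(\rho^{2/3}\ln^{7/3}(2n/\delta)\big).
\]
If it has at most $2^b$ outputs, it is also $\delta$-simulated by a Gaussian procedure of cost $\mathcal{O}\big(\rho\,(b+\ln\frac1\delta)\ln\frac1\delta\big)$.
\end{theorem}

The construction uses several known ideas. The Poisson functional representation \cite{leg} turns sampling into a search for a candidate of high score. We search with the binary tree of \cite{steinke}, and we use the observation of \cite{lm} that random subsets create large gaps, which make the search cheap. Scores of a zCDP mechanism need not have bounded sensitivity. We control them by a union bound over deleted records, as in \cite{ghazi}, and then take a Lipschitz extension \cite{mcshane}.

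Fix a default record. For $S\subseteq[n]$, let $D_{-S}$ be $D$ with the records in $S$ replaced by the default. Let $P_D$ be the output distribution, let $Q=P_{D_{-[n]}}$, which does not depend on $D$, and let $p_D=dP_D/dQ>0$.

Let $a\ge16$ be an integer, and let $\Lambda$ be convex and strictly increasing with $\Lambda(0)=0$. Given $D$, define
\[
B_S=\big\{y:|\log_2p_D(y)-\log_2p_{D_{-S}}(y)|>\Lambda(|S|)\big\}.
\]
We will choose $\Lambda$ so that, for every $D$,
\begin{equation}\label{eq:star}
\sum_{S}\big(P_D(B_S)+P_{D_{-S}}(B_S)\big)\le2^{-a}.
\end{equation}
Put $\kappa(g)=g/\Lambda^{-1}(g)$. By convexity, $\kappa$ is nondecreasing and $\min\{\Lambda(r),g\}\le\kappa(g)r$ for all $r\ge0$.

Given a real function $f$ and a level $g$, call $D$ \emph{regular} if $|f(D)-f(D_{-S})|\le2\kappa(g)|S|$ for all $S$. If two regular datasets differ exactly on $S$, then $D_{-S}=D'_{-S}$, so their values differ by at most $4\kappa(g)|S|$. Hence
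\[
\hat f(D)=\min_{D'\text{ regular}}\big(f(D')+4\kappa(g)\,\mathrm{dist}(D,D')\big)
\]
has global sensitivity at most $4\kappa(g)$ and equals $f$ on regular datasets. We set $\hat f=0$ if no dataset is regular.

Finally, let $C_1(0)=1$ and $C_1(1)=-1$. For $w\ge a$, let $C_w:\{0,1\}^w\to\{\pm1\}^{8w}$ be a code of minimum distance at least $2w$, which exists by the Gilbert--Varshamov bound.

\begin{algorithm}
\caption{Gaussian Simulation}\label{alg:sim}
\begin{algorithmic}[1]
\STATE Let $J$ be the least number of the form $a2^i$, $i\ge0$, with $J\ge\Lambda(n)+a$.
\STATE Draw a public Poisson process of points $(y,\theta,v)$ with intensity $Q\times\mathrm{Leb}(0,\infty)\times\mathrm{Unif}\{0,1\}^J$. A point has label $y$, address $v$, and score $\log_2(p_D(y)/\theta)$ at $D$.
\STATE Start with the empty prefix $\pi$.
\WHILE{$j=|\pi|<J$}
\STATE Set $(w,g,\sigma)=(1,a/2,1/32)$ if $j<a$, and $(w,g,\sigma)=(j,j/2,j/4)$ otherwise.
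\STATE For each coordinate $l$ of $C_w$, let $W_l^\pm(D)$ be the largest score, clipped to $[-g,0]$, among points whose address starts with some $\pi u$ with $C_w(u)_l=\pm1$. Put $f_l=W_l^+-W_l^-$.
\STATE Release $(\hat f_l(D))_l+\mathcal{N}(0,\sigma^2I)$. Append to $\pi$ the word $u$ whose codeword has the largest inner product with the release.
\ENDWHILE
\STATE \textbf{Output:} the label of the point with address $\pi$ and least $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:sim}
Under (\ref{eq:star}), Algorithm~\ref{alg:sim} simulates the mechanism with error $\mathcal{O}(2^{-a/16})$, and its cost is
\[
\mathcal{O}\Big(a\,\kappa(a)^2+\sum_{j\in\{a,2a,4a,\dots,J\}}\kappa(j)^2/j\Big).
\]
\end{lemma}
\begin{proof}
Each of the first $a$ releases has sensitivity at most $4\kappa(a)$ and constant variance. A later release has sensitivity at most $4\kappa(j)\sqrt{8j}$ and variance $j^2/16$. This gives the cost.

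Fix $D$. The \emph{ideal run} uses $f_l$ in place of $\hat f_l$, and returns the label of the point of highest score at the final address. By the Poisson mapping theorem, the points $(y,\theta/p_D(y),v)$ have intensity $P_D\times\mathrm{Leb}\times\mathrm{Unif}$. Given all scores and addresses, the labels are therefore independent samples from $P_D$. The ideal run selects its point using only scores, addresses and noise, so its output has distribution exactly $P_D$. We show that the two runs, with the same randomness, usually coincide.

At any dataset $D'$, the expected number of points with score at least $-x$ and label in $B$ is $2^xP_{D'}(B)$. Pairs of distinct points are counted by the product intensity. Call a point \emph{high} if its score at $D$ is at least $-a/8$. Call it \emph{$g$-unstable} if, for some $S$, its label lies in $B_S$ and its score at $D$ or at $D_{-S}$ is at least $-g$. By (\ref{eq:star}), the expected number of $g$-unstable points is at most $2^{g-a}$.

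We exclude the following events, where $j$ ranges over $a,2a,4a,\dots,J$.
\begin{enumerate}
\item All scores at $D$ are below $-a/16$. This has probability $\exp(-2^{a/16})$.
\item The absolute values of the first $a$ noises sum to more than $a/16$. A union bound over their signs gives probability at most $2^ae^{-2a}$.
\item Some point is $(a/2)$-unstable. This has probability at most $2^{-a/2}$.
\item For some $j$, a high point shares its first $j$ address bits with another point that is $(j/2)$-unstable or has score at least $-j/2$ at $D$. This has probability at most $2\sum_j2^{a/8-j/2}$.
\item A high point shares its address with another point that has $\theta\le2^{\Lambda(n)+a/8}$. This has probability at most $2^{a/4+\Lambda(n)-J}\le2^{-3a/4}$.
\end{enumerate}

In each of the first $a$ steps of the ideal run, the largest clipped score under the current prefix drops by at most the absolute value of the noise. By 1) and 2), the prefix of length $a$ therefore contains a high point $\omega$.

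Suppose that the prefix of length $j\ge a$ still contains $\omega$, and let $u^*$ be the next $j$ bits of its address. By 4), all other scores under this prefix are clipped to $-j/2$. Hence $(f_l(D))_l=\beta C_j(u^*)$ with $\beta\ge3j/8$. Another codeword wins with probability at most $2^j\exp(-\beta^2j/\sigma^2)\le2^je^{-9j/4}$. We exclude these events as well. The ideal run then ends at the address of $\omega$ and, by 4), returns its label.

By 3), the label of $\omega$ lies in no $B_S$. Thus, by 3) and 4), no point under the current prefix is $g$-unstable for the current $g$. When $D$ is replaced by $D_{-S}$, each clipped score under that prefix changes by at most $\min\{\Lambda(|S|),g\}\le\kappa(g)|S|$. So $D$ is regular for every query of the ideal run, and the real run follows the same path.

Finally, the label of $\omega$ lies outside $B_{[n]}$, so $\omega$ has $\theta\le2^{\Lambda(n)+a/8}$. By 5), the real run also returns its label. The excluded events have total probability $\mathcal{O}(2^{-a/16})$.
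\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ub}]
Choose $a=\mathcal{O}(\ln(1/\delta))$ so that the error in Lemma~\ref{le:sim} is at most $\delta/2$. Put $\ell=a+\ln(8n)$ and
\[
\Lambda(r)=2\rho r^2+4\sqrt{\rho\ell}\,r^{3/2}.
\]
Apply (\ref{eq:tail}) with $\mu=\rho r^2$ and $x=r\ell$. The sum in (\ref{eq:star}) is at most $\sum_{r\ge1}4n^re^{-r\ell}\le2^{-a}$. Solving $\Lambda(r)=g$ gives $\kappa(g)^2=\mathcal{O}(\rho g+(\rho\ell g)^{2/3})$. There are $\mathcal{O}(\ell)$ values of $j$, so the cost is
\[
\mathcal{O}\big(\rho a^2+\rho\ell+(\rho\ell)^{2/3}a^{5/3}\big)=\mathcal{O}(\rho^{2/3}\ell^{7/3}).
\]

For the second bound, replace the output by a uniform one with probability $\delta/2$. The new mechanism is still $\rho$-zCDP, and each output has probability at least $e^{-\chi}$, where $\chi=\ln(2^{b+1}/\delta)$. Let $u,u'$ be the probabilities of one output on two neighbors. Then $u'(u/u')^\alpha\le e^{\alpha(\alpha-1)\rho}$. Taking $\alpha=1+\sqrt{\chi/\rho}$ gives
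\[
\ln(u/u')\le(\alpha-1)\rho+\chi/\alpha\le2\sqrt{\rho\chi}.
\]
With $\Lambda(r)=4\sqrt{\rho\chi}\,r$, every $B_S$ is empty, and Lemma~\ref{le:sim} gives cost $\mathcal{O}(\rho\chi a)$.
\end{proof}

\begin{corollary}\label{co:net}
Suppose that every agent satisfies dynamic zCDP with total budget at most $\rho\le1$. Then Gaussian procedures reproduce the joint distribution of all messages within total variation distance $\delta\in(0,1/2)$, at total cost
\[
\mathcal{O}\big(K^{1/3}\rho^{2/3}\ln^{7/3}(2nNK/\delta)\big)
\]
for each agent.
\end{corollary}
\begin{proof}
Simulate each message, given the history, with error $\delta/(NK)$. The errors add, and H\"older's inequality gives $\sum_k(\rho^k)^{2/3}\le K^{1/3}\rho^{2/3}$.
\end{proof}

\begin{remark}
An agent runs Algorithm~\ref{alg:sim} locally, so no communication rounds are added. Multiplying a query and its noise by the same constant does not affect the cost. The variances may therefore follow any prescribed schedule, including that of P-ADMM. For one release with constant $\rho$, the overhead is only polylogarithmic in $n$. A gap polynomial in $n$ requires polynomially small budgets, and these arise when a fixed budget is spread over many iterations.
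\end{remark}

\section{Conclusion}\label{s:con}
We have shown that dynamic zCDP admits algorithms that no composition of Gaussian and pure mechanisms can match without a polynomially larger budget. For one release of $b$ bits, the worst overhead at simulation error $0.3$ lies between $\Omega(b/\log^2b)$ and $\mathcal{O}(b)$. In terms of the budget, the worst cost lies between $\rho^{3/4}$ and $\rho^{2/3}$ up to factors polylogarithmic in $n$, and we have not determined the exact exponent. Our separating task was designed for the purpose, so it does not show that Gaussian noise is suboptimal for convex risk minimization. The simulation is not computationally efficient in general.

\appendix
The first lemma solves the binomial Stein equation for the majority function.

\begin{lemma}\label{le:maj}
For odd $m$, the majority of $z\in\{\pm1\}^m$ equals $\sum_jw_jz_j$, where $w_j\in[0,2/\sqrt m]$ is a function of the coordinates other than $j$.
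\end{lemma}
\begin{proof}
Let $g(i)=\mathrm{sign}(2i-m)$. For $0\le r<m$, put
\[
w(r)=\frac{-\sum_{i\le r}\binom mig(i)}{(m-r)\binom mr}.
\]
Let $w_j=w(r_j)$, where $r_j$ counts the entries $+1$ outside position $j$. If $z$ has $r$ entries $+1$, then
\[
\sum_jw_jz_j=r\,w(r-1)-(m-r)\,w(r)=g(r).
\]
Here terms with a zero coefficient are omitted, and we use $r\binom mr=(m-r+1)\binom m{r-1}$ and $\sum_i\binom mig(i)=0$.

Since $w(r)=w(m-1-r)$, it suffices to bound $w(r)$ for $r\le(m-1)/2$. In that range, $(m-r)w(r)=\sum_{i\le r}\binom mi/\binom mr$. This is positive and increases with $r$, so it is at most $2^{m-1}/\binom m{(m-1)/2}\le\sqrt m$. Finally, $m-r\ge m/2$.
\end{proof}

The second lemma uses conditionally independent copies, as in entropy proofs of Sidorenko-type inequalities \cite{szegedy}.

\begin{lemma}\label{le:reset}
Let $Z=(Z_T)_{T\in\T}$ have independent uniform columns in $\{\pm1\}^A$. Let $I(Z;H)\le B$, and let $c$ be uniform in $[A]$ and independent of $(Z,H)$. Given $\eta\in(0,1)$, suppose that $A$ is large enough in terms of $|\T|$, $B$ and $\eta$. Then there are random variables $H'$, $c'$, $(Z_T^+,Z_T^-)_{T\in\T}$ and $z$ such that
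\begin{enumerate}
\item $Z_T^+(c')=1$ and $Z_T^-(c')=-1$ for all $T$;
\item $z$ is uniform in $\{\pm1\}^{\T}$ and independent of the other variables;
\item $(H',c',(Z_T^{z_T})_T)$ is within total variation distance $\eta$ of $(H,c,Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=|\T|$. The \emph{deficiency} of an array of signs is its largest possible entropy minus its entropy given $H$. The deficiency of $Z$ is at most $B$.

Go through the panels in turn. Replace column $T$ by two copies $Z_T^+,Z_T^-$, drawn independently from its conditional distribution given $H$ and the rest of the current array. The new deficiency is twice the old one minus the deficiency of the rest, so it at most doubles. The final array therefore has deficiency at most $2^MB$. By induction, for every fixed $z$, the array $Z^z=(Z_T^{z_T})_T$ has the same joint distribution with $H$ as $Z$ does.

Now draw $z$ and $c$ uniformly and independently. Then $X=(H,c,Z^z)$ is distributed as $(H,c,Z)$ and is independent of $z$. Given $(H,Z^z,z)$, the entropy of $Z^{-z}$ is within $2^MB$ of its maximum. Apply subadditivity of entropy over the $A$ rows, and then Pinsker's inequality. The distribution of the row $Z^{-z}(c)$ given $(X,z)$ is, on average, within $\eta'=\sqrt{2^MB/A}$ of uniform.

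Let $G$ be the event that $Z_T^+(c)=1$ and $Z_T^-(c)=-1$ for all $T$. It is the same as the event that $Z^z(c)=z$ and $Z^{-z}(c)=-z$. Given $X$, the first of these equalities has probability $2^{-M}$. Hence $\E\big|\Pr[G\mid X]-4^{-M}\big|\le\eta'$.

Take $A$ so large that $4^M\eta'\le\eta$, and condition all variables on $G$. The distribution of $X$ moves by at most $4^M\eta'$ in total variation, which gives 3). Property 1) is the event $G$ itself. Property 2) holds because $G$ does not involve $z$.
\end{proof}

\end{document}
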